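# The Exact Minimax Risk for the Distribution of Label Noise Cleaning Scores under Bernoulli Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mislabeled observations can be sought by scoring each of $N$ observations with the mean cross-validation error of the Bernoulli random subsets that contain it, and then cutting the histogram of scores in two. This paper asks how many subsets are needed to learn the histogram itself. We treat the error as an arbitrary random set function with a known variance bound, standardize the scores, and use the 1-Wasserstein loss. For a fixed inclusion probability $q$ and $N/\log N\ll M\le N^\eta$ with $\eta<3$, we prove that the minimax risk from $M$ subsets is asymptotic to
$$\pi\sqrt{\frac{N}{2M\log(N^3/M)}}.$$
The histogram can therefore be learned from fewer subsets than there are observations. Choosing the subsets adaptively multiplies this risk by no less than $2\sqrt{q(1-q)}-o(1)$, so at $q=1/2$ Bernoulli sampling is optimal including the constant. We also show that order $N/\log N$ subsets are necessary and sufficient to decide whether the histogram is near a given two-point law, with second moment below the variance bound, or near the normal law with the same mean and variance. The lower bounds rest on a Bessel-type inequality for adaptive Gaussian measurements.

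## 1 Introduction

A classifier tends to perform worse on data that contain more wrong labels. Liu, Jin and Han (2026) turn this observation into a cleaning method. They draw $M$ Bernoulli random subsets of a dataset of size $N$, cross-validate a classifier on each, and score an observation by the average error of the subsets containing it. The method is justified by the shape of the empirical distribution of the scores, which should have a clean and a noisy component. Their limit theorem for the label noise levels allows $M$ to be any positive power of $N$. However, its test functions do not depend on $N$, while the two components are only of order $1/N$ apart. This leaves open how large $M$ must be before the distribution can be recovered at the scale of the gap.

Related work falls into two groups. The first estimates individual scores. After centering, the limiting scores are proportional to weighted Banzhaf values, and averaging over shared subsets is the maximum sample reuse method (Wang and Jia, 2023; Li and Yu, 2023). On the scale of the gap, its error is of order $\sqrt{N/M}$, which is small only when $M\gg N$.

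The second group estimates a distribution of parameters without estimating each one. Wasserstein rates for deconvolution are known up to constants when the errors are independent with a known law (Dedecker and Michel, 2013; Rigollet and Weed, 2019; Durot and Mukherjee, 2024). A logarithmic saving of the kind found here was established for discrete distributions by Valiant and Valiant (2011). These results do not cover subset scores, whose errors are dependent and have an unknown law.

This paper determines the minimax risk for the score distribution, with its exact constant, for $N/\log N\ll M\le N^\eta$, $\eta<3$. Only a variance bound is assumed of the cross-validation error. The estimator combines two classical tools: the extremal band-limited approximation of Favard and Krein (see Vaaler, 1985), and the Poisson product estimator (Wagner, 1987; Beskos et al., 2006). Its covariance can be computed exactly, so no independent coupling is needed.

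We further bound what can be gained by choosing each subset after seeing the earlier errors. The argument starts from the fact that a Gaussian prior has a Gaussian posterior under adaptive linear measurements, which Lee and Wadhwa (2026) use to test the scale of such a prior. We derive from it an inequality for derivatives of every order, which lets us compare non-Gaussian priors.

The closest study is that of Fan, Shen, Wang and Wu (2026). For a linear model with Gaussian noise, a non-adaptive design and i.i.d. sub-Gaussian coefficients, they show that the sample complexity of consistent estimation of the coefficient law is $N^{1-o(1)}$. Our set function need not be linear, and our scores are fixed and satisfy no tail condition beyond the variance bound. In this larger class the threshold is $N/\log N$. We also obtain the exact risk above the threshold, and lower bounds for adaptive designs.

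Section 2 sets up the problem and states the main results. Section 3 constructs the estimator. Section 4 gives the lower bounds and realizes them by classifiers. Section 5 concludes, and the proofs are in the Supplementary Material.

## 2 Problem setup and the minimax risk for the score distribution

### 2.1 Evaluations, exact scores, and assumptions

Identify the dataset $D$ with $\{1,\dots,N\}$ and fix $q\in(0,1)$. A Bernoulli random subset $B$ contains each index independently with probability $q$. The variables
$$\chi_i(B)=\frac{\mathbb I\{i\in B\}-q}{\sqrt{q(1-q)}},\qquad i\in D,$$
are centered and orthonormal.

**Definition 2.1 (Evaluation).** An *evaluation* $f$ assigns a real random variable $f(B)$ to every $B\subset D$. Each call returns a fresh independent draw. The class $\mathcal F_\sigma$ consists of the evaluations with $\operatorname{Var}f(B)\le\sigma^2$, where the variance is over both the Bernoulli subset and the draw. The bound $\sigma$ is known and may depend on $N$.

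The main example is the cross-validation error $f(B)=e_{\rm cv}(h,B)$ of any classifier $h$, with any number of folds.

**Definition 2.2 (Score distribution).** Let $\bar e=\mathbb E f(B)$ and $e_i=\mathbb E[f(B)\mid i\in B]$. Define
$$\theta_i=\sqrt{\frac{Nq}{1-q}}\,\frac{e_i-\bar e}{\sigma}=\frac{\sqrt N}{\sigma}\,\mathbb E[f(B)\chi_i(B)],\qquad \mu_f=\frac1N\sum_{i=1}^N\delta_{\theta_i}.$$

The number $e_i$ is the limit, as $M\to\infty$, of the score $\tilde e_i$ of Liu, Jin and Han. Bessel's inequality gives
$$\frac1N\sum_i\theta_i^2\le1. \tag{2.1}$$
This scaling keeps the clean and noisy groups apart. For example, suppose $D$ has $N_2$ noisy observations, $f(B)$ counts those in $B$, and $\sigma$ is its standard deviation. Then the scores $\theta_i$ take the values $0$ and $\sqrt{N/N_2}$.

**Definition 2.3 (Minimax risks).** A procedure observes $(B_m,f(B_m))$ for $m\le M$ and returns a probability measure $\hat\mu$. Set
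$$R_{\rm Ber}=\inf_{\hat\mu}\sup_{f\in\mathcal F_\sigma}\mathbb E\,W_1(\hat\mu,\mu_f),$$
where the $B_m$ are independent Bernoulli subsets. Define $R_{\rm ad}$ in the same way, but also take the infimum over all randomized rules that choose $B_m$ from the earlier observations. These subsets may have any size.

Here $W_1$ is the $L^1$ distance between distribution functions. It also equals the largest difference between the integrals of a 1-Lipschitz function.

**Assumption 2.1 (Number of subsets).** As $N\to\infty$, we have $M\log N/N\to\infty$ and $M\le N^\eta$ for a fixed $\eta<3$.

Throughout, write
$$s=\sqrt{N/M},\qquad n=Ns,\qquad r=\frac\pi2\,\frac{s}{\sqrt{\log n}}=\pi\sqrt{\frac{N}{2M\log(N^3/M)}}.$$
Thus $s$ is the standard error of one score, and $n$ is the number of scores per standard error when they are spread over a unit interval.

### 2.2 The exact risk and the number of subsets needed to detect separation

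**Theorem 2.1.** *Under Assumption 2.1,*
$$R_{\rm Ber}=(1+o(1))\,r,\qquad \bigl(2\sqrt{q(1-q)}-o(1)\bigr)\,r\le R_{\rm ad}\le R_{\rm Ber}.$$
*In particular, $R_{\rm ad}=(1+o(1))\,r$ when $q=1/2$.*

At the value $q=0.4$ used in the illustration of Liu, Jin and Han, adaptivity can lower the asymptotic risk by at most $2.1\%$.

The plain histogram does not attain this risk. Suppose $f(B)$ is $\mathcal N(0,\sigma^2)$ independently of $B$, so that $\mu_f=\delta_0$. Center the $\tilde e_i$ at the overall sample mean and scale them as in Definition 2.2. Given the subsets, each is centered normal, with variance $(1+o_p(1))s^2$. The plain histogram thus has error of order $s$, which exceeds $r$ by a factor of order $\sqrt{\log N}$.

The next theorem gives the cost of checking the shape of the distribution.

**Theorem 2.2.** *Let $\nu_0\ne\nu_1$ be fixed laws with finite moments of all orders, the same mean, and the same second moment, which is less than $1$. Fix $0<\delta<W_1(\nu_0,\nu_1)/2$ and consider the hypotheses*
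$$\mathcal H_\omega:\quad f\in\mathcal F_\sigma,\quad W_1(\mu_f,\nu_\omega)\le\delta,\qquad \omega=0,1.$$
*There are constants $c,C>0$, depending only on $q,\delta,\nu_0,\nu_1$, such that:*

*(a) With $M\ge CN/\log N$ Bernoulli subsets, some test has both error probabilities at most $1/10$ for all large $N$.*

*(b) With $M\le cN/\log N$ adaptively chosen subsets, the two worst-case error probabilities of every test sum to at least $1-o(1)$.*

In particular, $\nu_0$ may have two separated atoms and $\nu_1$ may be normal. Together, the two theorems show that uniformly consistent estimation of $\mu_f$ is possible when $M\gg N/\log N$ and impossible when $M\le cN/\log N$. In the range $N/\log N\ll M\ll N$, the amount of noise can be learned even when the noisy observations cannot be located.

**Corollary 2.1.** *Let $\nu=\pi_1\delta_{a_1}+\pi_2\delta_{a_2}$ be fixed, with $a_1<a_2$ and $\pi_1,\pi_2>0$.*

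*(a) Suppose $f\in\mathcal F_\sigma$, $W_1(\mu_f,\nu)\to0$ and $M\log N/N\to\infty$. Then $\pi_2$ and the cut point $(a_1+a_2)/2$ can be estimated consistently from $M$ Bernoulli subsets, without knowledge of $\nu$.*

*(b) Suppose $\int x^2d\nu<1$ and $M=o(N)$. There is a random evaluation, lying in $\mathcal F_\sigma$ with probability tending to one, whose scores are i.i.d. with law $\nu$ and for which every procedure assigns an expected fraction at least $\min(\pi_1,\pi_2)-o(1)$ of the observations to the wrong atom.*

## 3 Estimation of the score distribution using Bernoulli random subsets

By rescaling, we take $\sigma=1$ from now on, except in Corollary 4.1.

### 3.1 A band-limited approximation of the step function

The distribution function of $\mu_f$ is an average of steps. We replace each step by a rescaled copy of
$$G(v)=\frac12+\frac12\int_0^1\cot(\pi t/2)\sin(tv)\,dt.$$
The first identity below is classical (see Vaaler, 1985). A short proof is included for completeness.

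**Lemma 3.1.** *For an absolute constant $C$ and all $k\ge1$,*
$$\int_{\mathbb R}\bigl|G(v)-\mathbb I\{v\ge0\}\bigr|\,dv=\frac\pi2,\qquad \int_{\mathbb R}(1+v^2)\,G^{(k)}(v)^2\,dv\le Ck^2.$$

### 3.2 The product estimator and its risk

Fix $\varepsilon\in(0,1/10)$ and put
$$m_0=\lfloor\varepsilon M\rfloor,\quad m_1=(1-3\varepsilon)M,\quad A=\frac{N^{1/4}}s,\quad V=\frac{(1+4\varepsilon)N}{m_1},\quad T^2=\frac{(1-\varepsilon)\log n}{V}.$$

**Algorithm 1 (Score distribution via Bernoulli random sampling).**

1. Let $\hat e$ be the mean of the first $m_0$ evaluations. For each later evaluation, let $y$ be $f(B)-\hat e$ clipped to $[-A,A]$.
2. Let $I$ be the set of indices $i$ for which the mean of $y^2\chi_i^2$ over the next $m_0$ evaluations is at most $1+3\varepsilon$.
3. Draw $P\sim\mathrm{Poisson}(m_1)$. If $P>M-2m_0$, return $\delta_0$. Otherwise use $P$ further evaluations to form
$$U_{li}=\frac{\sqrt N}{m_1}\,y_l\,\chi_i(B_l),\qquad Z_i(t)=\prod_{l=1}^P(1+\mathrm i\,tU_{li}).$$
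4. Compute
$$\hat G_i(u)=\frac12+\frac12\int_0^1\cot(\pi t/2)\operatorname{Im}\bigl[e^{\mathrm itTu}Z_i(-tT)\bigr]\,dt,$$
$$\tilde F(u)=\frac1N\sum_{i\in I}\hat G_i(u)+\frac1N\sum_{i\notin I}\mathbb I\Bigl\{\sum_lU_{li}\le u\Bigr\}.$$
5. On $[-\sqrt N,\sqrt N]$, clip $\tilde F$ to $[0,1]$ and take its increasing rearrangement. Return the law $\hat\mu$ on this interval with that distribution function.

Steps 1 and 2 handle heavy tails and the few observations that noticeably change the variance of $f$. Given these two batches, define
$$\theta_i'=\sqrt N\,\mathbb E[y\chi_i],\qquad \Gamma=\mathbb E[y^2\chi\chi^\top],\qquad \Omega=\frac N{m_1}\Gamma,$$
where the expectations are over a fresh evaluation.

**Lemma 3.2.** *Suppose $N/\log N\le M\le N^3$. Uniformly over $f\in\mathcal F_1$, with probability $1-O(1/M)$ we have $\mathbb Ey^2\le1+\varepsilon$ and:*

*(a) $N^{-1}\sum_i|\theta_i'-\theta_i|\le3A^{-1}\log N$;*

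*(b) $\|\Gamma\|_{\rm op}\le3\log^2N$;*

*(c) $\Omega_{ii}\le V$ for all $i\in I$, and $\#(D\setminus I)\le C\log^2N$.*

*The constants depend only on $q$ and $\varepsilon$.*

The next lemma describes the dependence between observations exactly. It refers to the estimator with an unlimited supply of evaluations, so that Step 3 never stops early.

**Lemma 3.3.** *Condition on the first two batches and put $v_i=T(u-\theta_i')$. Then $\mathbb E\hat G_i(u)=G(v_i)$ and*
$$\operatorname{Cov}\bigl(\hat G_i(u),\hat G_j(u)\bigr)=\sum_{k\ge1}\frac{(T^2\Omega_{ij})^k}{k!}\,G^{(k)}(v_i)\,G^{(k)}(v_j).$$

With our choice of $T$, the fluctuations are negligible next to the approximation error $\pi/(2T)$.

**Lemma 3.4.** *If $N/\log N\le M\le N^\eta$ with $\eta<3$ fixed, Algorithm 1 satisfies*
$$\sup_{f\in\mathcal F_1}\mathbb E\,W_1(\hat\mu,\mu_f)\le\left(\sqrt{\frac{1+4\varepsilon}{(1-\varepsilon)(1-3\varepsilon)}}+o(1)\right)r.$$

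## 4 Lower bounds for adaptively chosen subsets

### 4.1 A Bessel-type inequality for adaptive Gaussian measurements

**Definition 4.1 (Load).** A *linear design* observes $Y_m=\langle a_m,x\rangle+\zeta_m$ for $m\le M$. Here $x\in\mathbb R^N$ is unknown, the $\zeta_m$ are independent standard normal variables, and $a_m$ is a function of $Y_1,\dots,Y_{m-1}$ and an independent random seed. The *transcript* consists of the seed and all the $Y_m$. The design has *load at most $Q$* if $\sum_ma_{mi}^2\le Q$ for every $i$ on every transcript.

**Lemma 4.1.** *Consider a linear design with load at most $Q$. Let $x=c+\gamma g$, where $c\in\mathbb R^N$, $\gamma>0$, and $g\sim\mathcal N(0,\mathrm{Id})$ is drawn once, independently of the seed and the noise. Let $\Phi(c)$ be the probability of a fixed event of the transcript. Then, for all $k\ge1$ and all $c$,*
$$\sum_{i=1}^N\bigl(\partial_i^k\Phi(c)\bigr)^2\le k\,k!\,\gamma^{-2}Q^{k-1}.$$

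The right side does not depend on $N$. We apply the inequality to priors that agree at low frequencies.

**Definition 4.2 (Matched pair).** Probability densities $p_0,p_1$ are *$\lambda$-matched* if both are bounded below by a positive multiple of $(1+x^4)^{-1}$, and $p_1-p_0$ is a Schwartz function whose Fourier transform vanishes on $(-\lambda,\lambda)$.

**Lemma 4.2.** *Let $p_0,p_1$ be $\lambda$-matched, let $k\ge1$ be an integer, and let the load be at most $\lambda^2/k$. In Lemma 4.1, draw the coordinates $c_i$, $i\in I$, independently from $p_\omega$. Draw the remaining coordinates independently of these, from any law that does not depend on $\omega$. The two laws of the transcript satisfy*
$$\mathrm{TV}^2\le C\,\#I\;k^7e^{-k},$$
*where $C$ depends only on $p_0,p_1,\lambda,\gamma$.*

Replacing the coordinates one at a time would give $(\#I)^2$ here, and would lose a factor $\sqrt2$ in Theorem 2.1.

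### 4.2 Hard evaluations and their realization by classifiers

Let $\Lambda(x)=\operatorname{dist}(x,2\pi\mathbb Z)$. The first pair below lives near two interlacing lattices. The second is used for testing.

**Lemma 4.3.** *(a) For every $\varepsilon\in(0,1/10)$ there is a $(1-\varepsilon)$-matched pair with finite second moments such that $\int|\Lambda-\pi\omega|\,p_\omega\le5\varepsilon$ for $\omega=0,1$.*

*(b) For $\nu_0,\nu_1$ as in Theorem 2.2 and every $\delta'>0$, there are $\lambda>0$ and a $\lambda$-matched pair such that $p_\omega$ is within $\delta'$ of $\nu_\omega$, both in $W_1$ and in second moment.*

For $\theta\in\mathbb R^N$, $\tau\in(0,1)$ and $q_0\in\{q,1/2\}$, define
$$f_\theta(B)=\langle\theta,\alpha(B)\rangle+\tau\zeta,\qquad \alpha_i(B)=\frac{\mathbb I\{i\in B\}-q_0}{\sqrt{Nq(1-q)}},\qquad \zeta\sim\mathcal N(0,1). \tag{4.1}$$
This evaluation has score vector $\theta$ and variance $\|\theta\|^2/N+\tau^2$. Placing many independent copies of the first pair side by side gives the following bounds.

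**Lemma 4.4.** *Under Assumption 2.1, $R_{\rm Ber}\ge(1-o(1))\,r$ and $R_{\rm ad}\ge(2\sqrt{q(1-q)}-o(1))\,r$.*

The hard evaluations can be realized as cross-validation errors.

**Corollary 4.1.** *Suppose $D$ has distinct feature vectors and there are at least two classes. Suppose also that $N\sigma\to\infty$ and $\sigma\le\frac14\sqrt{q(1-q)/N}$. Then Theorems 2.1 and 2.2 remain true when $\mathcal F_\sigma$ is restricted to leave-one-out errors of randomized classifiers. Here all fits within one evaluation share a random seed, and the error of the empty set is defined as $1/2$.*

## 5 Conclusions

We determined how accurately the distribution of cleaning scores can be recovered when the classifier is a black box with a known variance bound. The threshold for recovery is $N/\log N$ subsets. Above it, and up to $N^\eta$ subsets for any $\eta<3$, the minimax risk is asymptotic to $r$. At $q=1/2$, no adaptive choice of subsets improves the constant.

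These results are asymptotic and worst-case. The gain over the plain histogram grows like $\sqrt{\log N}$, and we claim no numerical improvement for datasets of a thousand observations. The classifiers in Corollary 4.1 are artificial. They limit classifier-agnostic guarantees based on subset errors, but a particular classifier may be easier. For cross-validation with a fixed number of folds, we have proved only the upper bounds.

## Supplementary Material

Unless stated otherwise, constants $c,C$ may depend on $q,\eta,\varepsilon$ and on the fixed laws involved, but not on $N,M,k$ or $f$.

### S1 Proofs for Section 3

**Proof of Lemma 3.1.** For $v>0$, integrate $\cot(\pi t/2)e^{\mathrm itv}$ around the half-strip $0<\operatorname{Re}t<1$, $\operatorname{Im}t>0$, indented at the origin. The imaginary axis contributes a real number, and the indentation contributes $-\mathrm i$ in the limit. On the right side, $\cot(\pi(1+\mathrm ix)/2)=-\mathrm i\tanh(\pi x/2)$. Taking imaginary parts gives
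$$1-G(v)=\frac{\sin v}2\int_0^\infty e^{-vx}\tanh(\pi x/2)\,dx.$$
Since $\int_0^\infty|\sin v|e^{-vx}dv=\coth(\pi x/2)/(1+x^2)$, we get $\int_0^\infty|1-G|=\pi/4$. The symmetry $G(-v)=1-G(v)$ proves the first claim.

For $k\ge1$,
$$G^{(k)}(v)=\frac14\int_{-1}^1(\mathrm it)^{k-1}\,t\cot(\pi t/2)\,e^{\mathrm itv}\,dt.$$
The factor multiplying $e^{\mathrm itv}$ vanishes at $\pm1$. Extended by zero, it is bounded by $C$ and is $Ck$-Lipschitz. Plancherel's theorem, applied to this function and its derivative, proves the second claim. ∎

**Proof of Lemma 3.2.** By Chebyshev's inequality, $(\hat e-\bar e)^2\le\varepsilon$ outside an event of probability at most $1/(\varepsilon m_0)$. Assume this inequality and put $y_0=f(B)-\hat e$. Then
$$\mathbb Ey^2\le\mathbb Ey_0^2\le1+\varepsilon,\qquad \theta_i=\sqrt N\,\mathbb E[y_0\chi_i].$$

For a unit vector $w$, let $\ell=\langle w,\chi\rangle$. Hoeffding's inequality gives $\mathbb P(|\ell|>x)\le2e^{-2q(1-q)x^2}$. Hence $\delta_N=\sup_w\mathbb E[\ell^2;|\ell|>\log N]$ decays faster than every power of $N$. Using $|y_0-y|\le\min(|y_0|,y_0^2/A)$ and splitting at $|\ell|=\log N$, we obtain
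$$|\mathbb E(y_0-y)\ell|\le\frac{2\log N}A+\sqrt{2\delta_N},\qquad \mathbb Ey^2\ell^2\le2\log^2N+A^2\delta_N.$$
As $A\le N^2$, taking suprema over $w$ gives $\|\theta-\theta'\|/\sqrt N\le3A^{-1}\log N$ and (b) for large $N$. Part (a) follows by Cauchy–Schwarz.

Next, $\chi_i^2=1+\beta\chi_i$ with $\beta=(1-2q)/\sqrt{q(1-q)}$. Also $(\mathbb Ey^2\ell)^2\le\mathbb Ey^2\,\mathbb Ey^2\ell^2\le6\log^2N$ for every unit $w$. Therefore
$$\sum_i(\Gamma_{ii}-\mathbb Ey^2)^2=\beta^2\sum_i(\mathbb Ey^2\chi_i)^2\le6\beta^2\log^2N.$$
Thus all but $C\log^2N$ indices have $\Gamma_{ii}\le1+2\varepsilon$.

The variable $y^2\chi_i^2$ lies in $[0,CA^2]$ and has variance at most $CA^2$. Since $m_0/A^2\ge c\sqrt N$, Bernstein's inequality shows that all the means in Step 2 are within $\varepsilon$ of their expectations, except with probability $2Ne^{-c\sqrt N}$. In that case $I$ contains every index with $\Gamma_{ii}\le1+2\varepsilon$, and only indices with $\Gamma_{ii}\le1+4\varepsilon$. This proves (c). ∎

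**Proof of Lemma 3.3.** For bounded i.i.d. complex variables $X_l$ independent of $P$, we have $\mathbb E\prod_{l\le P}X_l=\exp\{m_1(\mathbb EX_1-1)\}$. Since $m_1\mathbb EU_{1i}=\theta_i'$ and $m_1\mathbb EU_{1i}U_{1j}=\Omega_{ij}$, it follows that
$$\mathbb EZ_i(t)=e^{\mathrm it\theta_i'},\qquad \mathbb EZ_i(t)Z_j(t')=e^{\mathrm it\theta_i'+\mathrm it'\theta_j'-tt'\Omega_{ij}}.$$
The first identity gives the mean of $\hat G_i(u)$. Moreover,
$$\hat G_i(u)-G(v_i)=\frac1{4\mathrm i}\int_{-1}^1\cot(\pi t/2)\,e^{\mathrm itTu}\bigl[Z_i(-tT)-e^{-\mathrm itT\theta_i'}\bigr]\,dt.$$
The bracket is $O(|t|)$ in $L^2$, because the $U_{li}$ are bounded and $P$ has all exponential moments. Thus Fubini's theorem applies, and the covariance equals
$$\frac1{(4\mathrm i)^2}\int_{-1}^1\!\int_{-1}^1\cot\frac{\pi t}2\cot\frac{\pi t'}2\;e^{\mathrm itv_i+\mathrm it'v_j}\bigl(e^{(\mathrm it)(\mathrm it')T^2\Omega_{ij}}-1\bigr)\,dt\,dt'.$$
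Expanding the last exponential gives the formula. ∎

**Proof of Lemma 3.4.** In this range, $\log n\asymp\log N$ and $T\asymp1/r\ge c$. By (2.1), $\mu_f$ is supported in $[-\sqrt N,\sqrt N]$, so the loss is at most $2\sqrt N$. Stopping early in Step 3 and the failure of Lemma 3.2 have total probability $O(1/M)$. They contribute $O(\sqrt N/M)=o(r)$. We may therefore analyze the estimator with an unlimited supply, conditionally on first batches that satisfy Lemma 3.2.

Let $F$ be the distribution function of $\mu_f$. Clipping to $[0,1]$ does not increase the $L^1$ distance to $F$. Neither does increasing rearrangement on a bounded interval, since $F$ is nondecreasing (Chernozhukov, Fernández-Val and Galichon, 2009). It suffices to bound $\mathbb E\|\tilde F-F\|_1$.

Replacing each $\theta_i$ by $\theta_i'$ changes $F$ by at most $3sN^{-1/4}\log N=o(r)$. For $i\notin I$, the sum $\sum_lU_{li}$ has mean $\theta_i'$ and variance $\Omega_{ii}\le Cs^2$. These indices contribute at most $Cs\log^2N/N=o(r)$. By Lemmas 3.1 and 3.3, the bias from the indices in $I$ has $L^1$ norm at most $\pi/(2T)$.

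It remains to bound
$$\Delta(u)=\frac1N\sum_{i\in I}\bigl(\hat G_i(u)-G(v_i)\bigr).$$
Let $\Omega_I$ be the principal submatrix on $I$, and let $\circ$ denote the entrywise product. By the Schur product theorem, $(\|\Omega_I\|_{\rm op}\mathrm{Id}-\Omega_I)\circ\Omega_I^{\circ(k-1)}$ is positive semidefinite. Hence
$$\|\Omega_I^{\circ k}\|_{\rm op}\le\|\Omega\|_{\rm op}V^{k-1}\le3V^k\log^2N.$$
Lemma 3.1 and $T\ge c$ give
$$\int(1+u^2)\,G^{(k)}\bigl(T(u-\theta_i')\bigr)^2du\le\frac{Ck^2\bigl(1+(\theta_i')^2\bigr)}T,$$
and Bessel's inequality gives $\sum_i(\theta_i')^2\le2N$. Lemma 3.3 now yields
$$\int(1+u^2)\,\mathbb E\Delta(u)^2\,du\le\frac{C\log^2N}{NT}\sum_{k\ge1}\frac{k^2(T^2V)^k}{k!}\le\frac{Cn^{1-\varepsilon}\log^4N}{NT}.$$
Apply Cauchy–Schwarz with the weight $(1+u^2)^{-1}$, and use $T/N\le C\sqrt{\log N}/n$. This gives
$$\bigl(T\,\mathbb E\|\Delta\|_1\bigr)^2\le Cn^{-\varepsilon}\log^5N,$$
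which tends to zero because $n\ge N^{(3-\eta)/2}$. The risk is thus at most $\pi/(2T)+o(r)$, which is the stated bound. ∎

### S2 Proofs for Section 4

**Proof of Lemma 4.1.** *Step 1: integrating out $g$.* Put
$$\Sigma_m=\Bigl(\gamma^{-2}\mathrm{Id}+\sum_{l\le m}a_la_l^\top\Bigr)^{-1}.$$
Given the seed, the likelihood of $x$ after $m$ steps is proportional to $\prod_{l\le m}e^{-(Y_l-\langle a_l,x\rangle)^2/2}$, even for an adaptive design. The posterior is therefore normal, with covariance $\Sigma_m$ and mean $\Sigma_m(\gamma^{-2}c+\sum_{l\le m}a_lY_l)$. Define
$$d_m^2=1+a_m^\top\Sigma_{m-1}a_m,\qquad b_m=\frac{\Sigma_{m-1}a_m}{\gamma^2d_m}.$$
Given the past, $Y_m/d_m$ is normal with variance one. Its mean is $\langle b_m,c\rangle$ plus a function of the past that does not involve $c$. Let $\zeta_m'$ be $Y_m/d_m$ minus this mean. Under $\mathbb P_c$, the $\zeta_m'$ are independent standard normal variables, independent of the seed. Together with the seed, they generate the filtration of the transcript.

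The Sherman–Morrison formula gives $b_mb_m^\top=\gamma^{-4}(\Sigma_{m-1}-\Sigma_m)$. With $\mathsf A=\sum_ma_ma_m^\top$, the sum telescopes to
$$\sum_mb_mb_m^\top=\mathsf A(\mathrm{Id}+\gamma^2\mathsf A)^{-1}.$$
This matrix is at most both $\gamma^{-2}\mathrm{Id}$ and $\mathsf A$. Thus, on every transcript,
$$\sum_mb_mb_m^\top\preceq\gamma^{-2}\mathrm{Id},\qquad Q_i:=\sum_mb_{mi}^2\le Q. \tag{S.1}$$

*Step 2: derivatives as Hermite polynomials.* Let $S_i=\sum_mb_{mi}\zeta_m'$. Increasing $c_i$ by $u$ multiplies the density of the transcript by $\exp(uS_i-u^2Q_i/2)$. Define $H_k$ by
$$e^{uS-u^2t/2}=\sum_{k\ge0}\frac{u^k}{k!}H_k(S,t).$$
Since $Q_i$ is bounded, $S_i$ has all exponential moments, and we may differentiate under the expectation. If $E$ is the event in question, then
$$\partial_i^k\Phi(c)=\mathbb E_c\bigl[\mathbb I_E\,H_k(S_i,Q_i)\bigr]. \tag{S.2}$$

Let $\zeta''$ be an independent standard normal variable, and put $S_i^*=S_i+\sqrt{Q-Q_i}\,\zeta''$. Conditionally on the transcript, $e^{uS_i^*-u^2Q/2}$ has mean $e^{uS_i-u^2Q_i/2}$. Hence $S_i^*\sim\mathcal N(0,Q)$, and $H_j(S_i,Q_i)$ is a conditional expectation of $H_j(S_i^*,Q)$. Therefore
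$$\mathbb E_cH_j(S_i,Q_i)^2\le j!\,Q^j. \tag{S.3}$$

*Step 3: summing over coordinates.* Realize $\zeta_m'=W_m-W_{m-1}$ for a Brownian motion $W$ independent of the seed. Set
$$b(t)=b_{\lceil t\rceil},\qquad S_i(t)=\int_0^tb_i\,dW,\qquad Q_i(t)=\int_0^tb_i(t')^2\,dt'.$$
For a unit vector $w$, let $X=\sum_iw_iH_k(S_i,Q_i)$, and let $\xi(t)$ have coordinates $w_iH_{k-1}(S_i(t),Q_i(t))$. We have $\partial_SH_k=kH_{k-1}$ and $\partial_tH_k=-\frac12\partial_S^2H_k$. By Itô's formula, $\xi$ is a square-integrable martingale and
$$X=k\int_0^M\langle\xi(t),b(t)\rangle\,dW_t.$$
The vector $b(t)$ is known at time $t$. Hence $\langle\xi(t),b(t)\rangle$ is the conditional expectation of $\langle\xi(M),b(t)\rangle$ at that time. The Itô isometry, Jensen's inequality, (S.1) and (S.3) give
$$\mathbb EX^2\le k^2\,\mathbb E\sum_m\langle\xi(M),b_m\rangle^2\le k^2\gamma^{-2}\,\mathbb E\|\xi(M)\|^2\le k\,k!\,\gamma^{-2}Q^{k-1}.$$
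By (S.2), $(\sum_iw_i\partial_i^k\Phi)^2\le\mathbb EX^2$. Taking the supremum over $w$ completes the proof. ∎

**Proof of Lemma 4.2.** Let $d=p_1-p_0$, and define the real Schwartz function $\rho$ by $\hat\rho(t)=\hat d(t)/(\mathrm it)^k$. Then $\rho^{(k)}=d$. Since $\hat d$ vanishes on $(-\lambda,\lambda)$, Plancherel's theorem gives
$$\int\frac{\rho^2}{\min(p_0,p_1)}\le C\int(1+x^4)\rho^2\le C\bigl(\|\hat\rho\|_2^2+\|\hat\rho''\|_2^2\bigr)\le Ck^4\lambda^{-2k}.$$
Fix an event, with probability $\Phi(c)$. Let $\mathbb E_t$ denote expectation when the coordinates in $I$ are i.i.d. with density $p_t=(1-t)p_0+tp_1$. By Lemma 4.1, the derivatives of $\Phi$ in any one coordinate are bounded. Integrating by parts $k$ times gives
$$\frac d{dt}\mathbb E_t\Phi(c)=\sum_{i\in I}\mathbb E_t\int\Phi(c_{-i},x)\,d(x)\,dx=(-1)^k\,\mathbb E_t\sum_{i\in I}\frac{\rho(c_i)}{p_t(c_i)}\,\partial_i^k\Phi(c).$$
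By Cauchy–Schwarz and Lemma 4.1, the square of this derivative is at most
$$C\,\#I\,k^4\lambda^{-2k}\cdot k\,k!\,\gamma^{-2}(\lambda^2/k)^{k-1}\le C\,\#I\,k^7e^{-k}.$$
The last step uses $k!\le e\sqrt k\,(k/e)^k$. Integrate over $t\in[0,1]$ and take the supremum over events. ∎

**Proof of Lemma 4.3.** Let $p_\circ$ be the density proportional to $(1+x^4)^{-1}$.

(a) Choose a Schwartz probability density $p_*$ whose Fourier transform is supported in $[-\varepsilon,\varepsilon]$. For example, normalize the squared modulus of the Fourier transform of a smooth bump on $[-\varepsilon/2,\varepsilon/2]$. By Poisson summation, integrating a continuous $2\pi$-periodic function against $p_*$ gives its mean over a period.

Let $\Psi$ be a Fejér kernel with mean one, of order so large that $\Lambda\Psi$ has mean at most $\varepsilon$. Set
$$p_\omega(x)=(1-\varepsilon)\,p_*(x)\,\Psi(x-\pi\omega)+\varepsilon p_\circ(x).$$
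These are probability densities with finite second moments. The trigonometric polynomial $\Psi(x-\pi)-\Psi(x)$ has no constant term, so the pair is $(1-\varepsilon)$-matched. Since $|\Lambda(x)-\pi\omega|=\Lambda(x-\pi\omega)$, the required integral is at most $\varepsilon+\pi\varepsilon$.

(b) Let $\phi$ be the $\mathcal N(0,\varepsilon^2)$ density, and put $d=(\nu_1-\nu_0)*\phi$. This is a Schwartz function whose moments of orders $0,1,2$ vanish. Hence $d=\rho'''$ for a Schwartz function $\rho$.

Choose a real Schwartz function $K$ with $\hat K=1$ on $[-1,1]$. For $\lambda\le1$, put $K_\lambda(x)=\lambda K(\lambda x)$ and $d_\lambda=d*K_\lambda=\rho*K_\lambda'''$. Then $\int d_\lambda=0$ and
$$\int(1+x^2)|d_\lambda|\le2\int(1+x^2)|\rho|\cdot\int(1+x^2)|K_\lambda'''|\le C_\varepsilon\lambda.$$
Using the positive and negative parts of $d_\lambda$, define
$$p_0\propto\nu_0*\phi+d_\lambda^++\varepsilon p_\circ,\qquad p_1\propto\nu_1*\phi+d_\lambda^-+\varepsilon p_\circ.$$
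The normalizing constants agree, so $p_1-p_0$ is proportional to $d-d_\lambda$. The pair is therefore $\lambda$-matched. Letting $\lambda\to0$ and then $\varepsilon\to0$ makes $p_\omega$ converge to $\nu_\omega$ in $W_1$ and in second moment. ∎

**Proof of Lemma 4.4.** Fix a small $\varepsilon>0$ and use (4.1) with $\tau^2=1-\varepsilon$.

*Step 1: the load.* For adaptive subsets, take $q_0=1/2$. Then
$$\sum_m\alpha_i(B_m)^2\le\kappa/s^2\quad\text{for all }i, \tag{S.4}$$
with $\kappa=1/(4q(1-q))$. For Bernoulli subsets, take $q_0=q$ and $\kappa=1+\varepsilon$. By Hoeffding's inequality, (S.4) then holds with probability at least $1-Ne^{-cM}$, which tends to one.

*Step 2: the prior.* Put
$$k=\lceil(1+\varepsilon)\log n\rceil,\qquad T^2=\frac{\kappa k}{s^2(1-\varepsilon)^3}.$$
Assumption 2.1 implies $T\to\infty$ and $T=o(N)$. Take the pair from Lemma 4.3(a). Choose a fixed integer $L$ such that $\mathbb P(|c_1+\varepsilon g_1|\ge2\pi L)\le\varepsilon$ when $c_1$ has either density and $g_1$ is independent and standard normal.

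Let $J=\lfloor\varepsilon T/(4\pi L)\rfloor$. Split $D$ into groups $I_1,\dots,I_J$ whose sizes differ by at most one. Then $1\le\#I_j\le CN/T\le Cn$ for large $N$. Draw independent fair bits $\omega_1,\dots,\omega_J$. For $i\in I_j$, independently draw $c_i\sim p_{\omega_j}$ and $g_i\sim\mathcal N(0,1)$, and set
$$x_i=c_i+\varepsilon g_i,\qquad \theta_i=\frac{4\pi Lj+x_i}T.$$
We have $\mathbb E\theta_i^2\le2\varepsilon^2+o(1)$ uniformly in $i$. By Markov's inequality, the event $\mathcal A=\{\|\theta\|^2\le\varepsilon N/2\}$ has probability at least $1-4\varepsilon-o(1)$. On $\mathcal A$, the variance of $f_\theta$ is at most $1-\varepsilon/2$.

*Step 3: each bit is hidden.* Subtract the known contribution of the offsets $4\pi Lj/T$ from each observation, and divide by $\tau$. This gives a linear design for $x$ with $a_m=\alpha(B_m)/(T\tau)$. Under (S.4), its load is at most $(1-\varepsilon)^2/k$. By Lemma 4.2, the transcript laws given $\omega_j=0$ and $\omega_j=1$ satisfy
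$$\mathrm{TV}^2\le Cnk^7e^{-k}\le Cn^{-\varepsilon}k^7\to0.$$
Hence every $[0,1]$-valued estimate $\hat\omega_j$ satisfies, uniformly in $j$,
$$\mathbb E|\hat\omega_j-\omega_j|\ge\tfrac12-o(1). \tag{S.5}$$
In the Bernoulli case we apply this argument conditionally on the subsets. They are independent of $\theta$ and satisfy (S.4) with probability $1-o(1)$.

*Step 4: the loss.* Define
$$\psi_j(u)=\Lambda(Tu)\,\mathbb I\{|Tu-4\pi Lj|<2\pi L\}.$$
These functions live on disjoint intervals and vanish at their endpoints. Every sum $\sum_j\pm\psi_j$ is therefore $T$-Lipschitz. Writing $\mu_\theta=N^{-1}\sum_i\delta_{\theta_i}$, we obtain
$$T\,W_1(\hat\mu,\mu_\theta)\ge\sum_j\Bigl|\int\psi_j\,d\hat\mu-\int\psi_j\,d\mu_\theta\Bigr|.$$
For $i\in I_j$,
$$\sum_l\bigl|\psi_l(\theta_i)-\pi\omega_j\mathbb I\{l=j\}\bigr|\le|\Lambda(x_i)-\pi\omega_j|+2\pi\,\mathbb I\{|x_i|\ge2\pi L\}.$$
The right side has mean at most $6\varepsilon+2\pi\varepsilon\le13\varepsilon$. With $\beta_j=\#I_j/N$, the variable $\mathcal E=\sum_j|\int\psi_jd\mu_\theta-\pi\beta_j\omega_j|$ thus has mean at most $13\varepsilon$.

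Put
$$\hat\omega_j=\min\Bigl\{1,\frac1{\pi\beta_j}\int\psi_j\,d\hat\mu\Bigr\},\qquad \mathcal L=\pi\sum_j\beta_j|\hat\omega_j-\omega_j|.$$
Then $\mathcal L\le\pi$ and $T\,W_1(\hat\mu,\mu_\theta)\ge\mathcal L-\mathcal E$. By (S.5),
$$T\sup_{f\in\mathcal F_1}\mathbb EW_1(\hat\mu,\mu_f)\ge\mathbb E\bigl[T\,W_1(\hat\mu,\mu_\theta)\mathbb I_{\mathcal A}\bigr]\ge\mathbb E\mathcal L-\pi\mathbb P(\mathcal A^c)-\mathbb E\mathcal E\ge\frac\pi2-26\varepsilon-o(1).$$
Substitute the value of $T$, let $N\to\infty$, and then let $\varepsilon\to0$. The two choices of $\kappa$ give the two bounds. ∎

### S3 Proofs of the theorems and corollaries

**Proof of Theorem 2.1.** Let $\varepsilon\to0$ in Lemma 3.4 and combine it with Lemma 4.4. Bernoulli sampling is one of the rules allowed in $R_{\rm ad}$, so $R_{\rm ad}\le R_{\rm Ber}$. ∎

**Proof of Theorem 2.2.** (a) Use $\lceil CN/\log N\rceil$ subsets with $C\ge1$, so that $r\to\pi/(2\sqrt C)$. Select the hypothesis whose center $\nu_\omega$ is closer to the output of Algorithm 1. An error requires
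$$W_1(\hat\mu,\mu_f)\ge\tfrac12W_1(\nu_0,\nu_1)-\delta>0.$$
Lemma 3.4 and Markov's inequality prove the claim for large $C$.

(b) Choose $\tau>0$ so that the common second moment of $\nu_0,\nu_1$ is below $1-2\tau^2$. By Lemma 4.3(b), there are a $\lambda$-matched pair and $\gamma>0$ such that each law $p_\omega*\mathcal N(0,\gamma^2)$ has second moment below $1-2\tau^2$ and lies within $\delta/4$ of $\nu_\omega$. Draw the $\theta_i$ independently from this law, and use (4.1) with $q_0=1/2$. By the law of large numbers, with probability tending to one,
$$\operatorname{Var}f_\theta\le1-\tau^2,\qquad W_1(\mu_\theta,\nu_\omega)\le\delta/2.$$
After division by $\tau$, the load is $M/(4q(1-q)\tau^2N)$. For $k=\lceil2\log N\rceil$ and small $c$, this is at most $\lambda^2/k$. Lemma 4.2 gives $\mathrm{TV}^2\le CN^{-1}\log^7N\to0$, which proves the claim. ∎

**Proof of Corollary 2.1.** (a) Use $\min(M,N^2)$ subsets. By Lemma 3.4, $W_1(\hat\mu,\nu)\to0$ in probability. Let $\hat\nu$ minimize the distance to $\hat\mu$, up to $1/N$, among laws with at most two atoms. Then $W_1(\hat\nu,\nu)\le2W_1(\hat\mu,\nu)+1/N$. Since $\nu$ has exactly two atoms, the ordered atoms and the weights of $\hat\nu$ converge to those of $\nu$.

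(b) Use (4.1) with $q_0=1/2$, $\tau^2<1-\int x^2d\nu$, and $\theta_i$ i.i.d. with law $\nu$. Fix all coordinates but one. By the chain rule, the Kullback–Leibler divergence between the transcript laws for its two values is
$$\frac{(a_2-a_1)^2M}{8q(1-q)\tau^2N}\to0.$$
By Pinsker's inequality and convexity, the total variation distance also tends to zero after averaging over the other coordinates. The error probability for this observation is at least $\min(\pi_1,\pi_2)(1-\mathrm{TV})$. Average over the observations. ∎

**Proof of Corollary 4.1.** The upper bounds pass to any subclass. The evaluations $f_\theta$ needed in Lemma 4.4 and Theorem 2.2(b) have $\|\theta\|\le\sqrt N$ and variance bounded away from one. For such an evaluation, let $p(B)$ be $\frac12+\sigma f_\theta(B)$ clipped to $[0,1]$. The seed consists of the variable $\zeta$ in (4.1) and an independent uniform variable $U$ on $[0,1)$.

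Define a classifier with $D$ and $\theta$ built in. When it is trained on $B'$ and asked about observation $i\notin B'$, it forms $B=B'\cup\{i\}$. It returns a label different from the recorded one exactly when the rank of $i$ in $B$ is at most $\lfloor\#B\,p(B)+U\rfloor$. For nonempty $B$, its leave-one-out error is
$$\frac{\lfloor\#B\,p(B)+U\rfloor}{\#B}.$$
This can be simulated from $(B,f_\theta(B))$ without knowledge of $\theta$. Any procedure for these classifiers thus gives a procedure for the $f_\theta$.

The rounding preserves conditional means and adds $O(N^{-2})=o(\sigma^2)$ to the variance. Since $\sigma|\langle\theta,\alpha(B)\rangle|\le1/4$, clipping requires $|\zeta|>2\sqrt N$. Clipping does not increase the variance, and the empty set has probability $(1-q)^N$. Hence the leave-one-out error lies in $\mathcal F_\sigma$ for large $N$, and its scores differ from $\theta$ by $O(e^{-cN})$ in each coordinate. This is negligible compared with $r$ and $\delta$, so both lower bounds carry over. ∎
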